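\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,cite}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\AR}{\forall\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\bbm}{\begin{bmatrix}}
\newcommand{\ebm}{\end{bmatrix}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

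\title{\LARGE Strong structural output controllability is $\forall\mathbb{R}$-complete for time-invariant systems and tractable for smoothly time-varying systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that each parameter of a linear system is only known to be zero, nonzero or arbitrary. A simple coloring rule decides whether all compatible systems are controllable. For output controllability, called target controllability in the case of networks, no such characterization has been found. In this paper, we show that for time-invariant systems the problem is complete for the universal theory of the reals. Hence it has no polynomial-time test unless $\mathrm{P}=\mathrm{NP}$. This holds already for one leader and one target, both on acyclic graphs and on undirected graphs with symmetric weights, where weights may have either sign. In these two settings, it is even hard to tell whether the guaranteed dimension of the controllable subspace is at most five or almost the number of vertices. For Laplacian networks with an unrestricted number of leaders, completeness holds even if all but two vertices are targets. In contrast, we give a necessary and sufficient rank condition, verifiable in polynomial time, for systems whose coefficients vary smoothly and respect the pattern at all times.
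\end{abstract}

\section{Introduction}

Structural analysis, which goes back to Lin \cite{lin}, asks what can be concluded about a linear system from the positions of its nonzero parameters. A property is \emph{strongly structural} if it holds for all admissible parameter values. Strong structural controllability was characterized by Mayeda and Yamada \cite{mayeda}, and in \cite{jia} for \emph{pattern matrices} with zero, nonzero and arbitrary entries. Shali, van Waarde, Camlibel and Trentelman \cite{shali} introduced sums and products of such matrices. Sums led them to an exact condition for input-state observability. For output controllability they needed products, which lose information, and their condition is only sufficient.

The same gap appears for \emph{networked systems}. All vertices of a network can be controlled for all nonzero edge weights and all diagonal entries precisely when the leaders form a zero forcing set \cite{mzc}. Often only some vertices, the targets, have to be controlled. This \emph{strong target controllability} problem was studied in \cite{mct,vw}, where necessary conditions and sufficient conditions were found that do not match. A closely related quantity is the smallest dimension of the controllable subspace over all weights, which has been bounded using distances and zero forcing \cite{zhang,yae,ysak}. A characterization is also missing for fault detection and isolation, as pointed out in \cite{fdi}.

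In this paper, we will determine the complexity of strong structural output controllability. The answer involves the class $\AR$ of problems that reduce to deciding universally quantified statements about real polynomials. The main contributions are the following. First, we prove that the time-invariant problem is $\AR$-complete, already for acyclic networks with one leader and one target. Hardness of invertibility, of fault detection and of regularity of descriptor systems follows. Second, we prove the same for undirected networks with symmetric weights. In both results, weights may have either sign and the diagonal is free. In both, it is also hard to distinguish a guaranteed controllable dimension of at most five from one of at least $n-n^{\varepsilon}$, where $n$ is the number of vertices. Third, for undirected networks with an unrestricted number of leaders, including Laplacian networks, we show that the problem is coNP-hard if one vertex is not a target, and $\AR$-hard if two are not. Fourth, we give an exact polynomial-time test for systems with smooth time-varying coefficients that respect the pattern at all times. For networks with independent weights, this test is also a sufficient condition for the time-invariant problem, and it is satisfied whenever the condition of \cite{shali} is.

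Some related work should be mentioned. The known NP-hardness results in \cite{chapman,trefois} concern the selection of a smallest leader set. Here the leaders are given, and we are not aware of an earlier hardness result for this verification problem. Our reductions start from the realizability of point configurations \cite{mnev,shor,kim}, which has been used before for minimum rank problems \cite{berman,bk}. The difficulty in our setting is that many linear dependencies have to be enforced through one scalar transfer function, whatever the diagonal entries are, and in the undirected case despite feedback along every edge. State controllability of time-varying structured systems was characterized in \cite{reissig}. From that paper we borrow a block matrix that unrolls the dynamics and an exponential change of coordinates. For outputs we need, in addition, to keep track of orders of vanishing, an idea related to the distance arguments of \cite{vw,yae}.

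The paper is organized as follows. Section~\ref{sec:signals} recalls the problem and develops the properties of network signals that we need. Section~\ref{sec:applications} treats directed, undirected and Laplacian networks, and then time-varying systems. Section~\ref{sec:conclusion} concludes the paper.

\section{Structured systems and their signals}\label{sec:signals}

In this section, we will first state the problem and then show how point configurations can be encoded by transfer functions.

A \emph{pattern matrix} $\cM$ has entries in $\{0,*,?\}$. Its \emph{pattern class} $\cP(\cM)$ consists of the real matrices of the same size that are zero where $\cM$ has a $0$ and nonzero where $\cM$ has a $*$. We say that $\cM$ has full row rank if all members of $\cP(\cM)$ do. The diagonal pattern matrix with only $*$ on its diagonal is denoted by $\cI$. Pattern classes are invariant under nonzero scaling of rows and columns.

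The system $\dot x=Ax+Bu$, $y=Cx+Du$, with $n$ states and $p$ outputs, is output controllable if and only if
\begin{equation}\label{eq:kalman}
\rank\bbm D& CB& CAB&\cdots&CA^{n-1}B\ebm=p,
\end{equation}
see \cite[Theorem~5]{shali}.

\begin{definition}
The structured system $(\cA,\cB,\cC,\cD)$ is \emph{strongly structurally output controllable} if \eqref{eq:kalman} holds for all $A$, $B$, $C$ and $D$ in the respective pattern classes.
\end{definition}

Let $G$ be a directed graph without loops on a set $V$ of $n$ vertices. An undirected edge counts as two opposite edges. The class $Q(G)$ consists of all $A\in\R^{n\times n}$ such that, for $v\neq w$, we have $A_{vw}\ne0$ exactly when $w\to v$ is an edge. For undirected $G$, let $Q_s(G)$ consist of the symmetric members of $Q(G)$. Let $Q_\ell(G)$ consist of the members of $Q_s(G)$ with positive edge weights and zero row sums, that is, the negatives of weighted Laplacians.

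Given leaders $V_L\subset V$ and targets $V_T\subset V$, let the columns of $B$ and $C^\top$ be the unit vectors $e_v$ with $v\in V_L$ and $v\in V_T$, respectively.

\begin{definition}
Let $\cQ\subset Q(G)$. The network $(G;V_L;V_T)$ is \emph{target controllable over $\cQ$} if $(A,B,C,0)$ is output controllable for all $A\in\cQ$. Its \emph{guaranteed controllable dimension} over $\cQ$ is
\[
\gamma=\min_{A\in\cQ}\,\rank\bbm B&AB&\cdots&A^{n-1}B\ebm .
\]
\end{definition}

Note that $Q(G)$ is the class of a pattern matrix with $?$ on its diagonal. Since scaling inputs and outputs does not affect \eqref{eq:kalman}, target controllability over $Q(G)$ is a special case of strong structural output controllability.

The class $\ER$ consists of the decision problems that reduce in polynomial time to real solvability of a system of polynomial equations and inequalities with integer coefficients. The complementary problems form $\AR$. We have $\mathrm{NP}\subset\ER$ and $\mathrm{coNP}\subset\AR$, see \cite{scm}. Two cases are \emph{$\ER$-hard to distinguish} if a polynomial-time map sends the yes-instances of an $\ER$-complete problem to the first case and the no-instances to the second.

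Condition \eqref{eq:kalman} fails if and only if the equations
\begin{gather*}
\eta^\top\eta=1,\qquad D^\top\eta=0,\qquad z_0=C^\top\eta,\\
z_{k+1}=A^\top z_k,\qquad B^\top z_k=0\qquad(0\le k<n)
\end{gather*}
have a real solution. Treating the matrix entries as unknowns too, we see that strong structural output controllability belongs to $\AR$. So does target controllability over $Q_s(G)$ or $Q_\ell(G)$. It therefore remains to prove hardness.

\begin{definition}
Let $A\in Q(G)$ and $b\in\R^n$. The \emph{signals} of $(A,b)$ are the entries $x_v$ of $(sI-A)^{-1}b$.
\end{definition}

The signals are the only rational functions that solve the \emph{vertex equations}
\begin{equation}\label{eq:vertex}
(s-A_{vv})x_v=b_v+\sum_{w\ne v}A_{vw}x_w,\qquad v\in V.
\end{equation}
Spans and linear independence of rational functions are always taken over $\R$. The \emph{order} $\ord f$ is the degree of the denominator of $f$ minus that of its numerator, with $\ord 0=\infty$. Nonzero functions of distinct orders are linearly independent. We write $\kappa(A,b)$ for the dimension of the span of $b,Ab,A^2b,\dots$

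\begin{lemma}\label{lem:signals}
The signals of $(A,b)$ have the following properties.
\begin{enumerate}
\item[(a)] Their span has dimension $\kappa(A,b)$, and every nonzero signal has order in $\{1,\dots,n\}$. If $b=e_r$, then $\ord x_r=1$.
\item[(b)] We have $x_v=0$ if and only if $b_v=0$ and $\sum_{w\ne v}A_{vw}x_w=0$.
\item[(c)] Let $w_0\to\dots\to w_k$ be a path. Suppose that, for each $i\geq1$, we have $b_{w_i}=0$ and all in-neighbors of $w_i$, other than its neighbors along the path, have zero signal. Then $\ord x_{w_i}=\ord x_{w_0}+i$. In particular, these $k+1$ signals are all zero or linearly independent.
\item[(d)] If $A$ is symmetric, $b=e_r$ and $k=\kappa(A,b)$, then
\begin{equation}\label{eq:weyl}
x_r=\sum_{i=1}^k\frac{c_i}{s-\lambda_i},\qquad c_i>0,\quad\sum_{i=1}^kc_i=1,
\end{equation}
with distinct real $\lambda_i$, and all signals are in the span of the functions $1/(s-\lambda_i)$. Conversely, every function of the form \eqref{eq:weyl} is the first signal of some $(J,e_1)$, where $J$ is symmetric, has the undirected path $1,\dots,k$ as its graph, and has eigenvalues $\lambda_1,\dots,\lambda_k$.
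\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $x=\sum_{j\ge0}A^jb\,s^{-j-1}$ and the Cayley--Hamilton theorem. Part (b) follows from \eqref{eq:vertex}, since signals vanish at infinity.

For (c), we show $\ord x_{w_i}=\ord x_{w_{i-1}}+1$ for $i=k,\dots,1$. By \eqref{eq:vertex}, a nonzero multiple of $x_{w_{i-1}}$ equals
\[
(s-A_{w_iw_i})x_{w_i}-A_{w_iw_{i+1}}x_{w_{i+1}}.
\]
The second term is absent for $i=k$. Otherwise, it has order at least $\ord x_{w_i}+1$ by induction. Hence the expression has order $\ord x_{w_i}-1$, also when $x_{w_i}=0$.

For (d), let $\Pi_\lambda$ be the orthogonal eigenprojections of $A$. Then $x=\sum_\lambda\Pi_\lambda e_r/(s-\lambda)$, and the nonzero vectors $\Pi_\lambda e_r$ form a basis of the span of $e_r,Ae_r,\dots$ This gives \eqref{eq:weyl} with $c_i=\|\Pi_{\lambda_i}e_r\|^2$. The converse is the classical reconstruction of a Jacobi matrix \cite{deboor}. Let $\Lambda=\operatorname{diag}(\lambda_i)$ and $d=(\sqrt{c_i})_i$. The vectors $d,\Lambda d,\dots,\Lambda^{k-1}d$ are independent. In the basis obtained from them by the Gram--Schmidt process, $d$ becomes $e_1$ and $\Lambda$ becomes a symmetric tridiagonal matrix $J$ with nonzero subdiagonal entries.
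\end{proof}

We now turn to point configurations. A \emph{matroid $\sM$ of rank three} on a finite set $X$ is specified by listing the triples that are its bases. It is \emph{representable} if there are vectors $p_v\in\R^3$, $v\in X$, whose linearly independent triples are exactly the bases. The following form of the results of Mn\"ev and Shor \cite{mnev,shor} is proved in \cite{kim}.

\begin{theorem}\cite{kim}\label{thm:matroid}
Deciding whether a matroid of rank three is representable over $\R$ is $\ER$-complete.
\end{theorem}

Deleting loops and all but one element of each parallel class does not affect representability. We will therefore assume that $\sM$ is simple, so that any two vectors of a representation are independent.

\begin{definition}
A \emph{test} is a pair $(h,S)$, where $S$ is a finite set and $h\notin S$. Its \emph{members} are $h$ and the elements of $S$. A family of vectors $(\xi_a)$ \emph{passes} the test if $\xi_h$ is a linear combination of the $\xi_a$ with $a\in S$. It passes \emph{strictly} if all coefficients can be chosen nonzero.
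\end{definition}

Let $F=\{f_1,f_2,f_3\}$ be disjoint from $X$. The list $\cT(\sM)$ consists of the following tests:
\begin{enumerate}
\item $(v,F)$ for every $v\in X$;
\item $(u,\{v,w\})$ for every triple $\{u,v,w\}\subset X$ that is not a basis;
\item $(f,S)$ for every $f\in F$ and every basis $S$.
\end{enumerate}

\begin{lemma}\label{lem:tests}
Let $\xi_{f_1},\xi_{f_2},\xi_{f_3}$ be independent vectors in a real vector space, and let $W$ be their span.
\begin{enumerate}
\item[(a)] If there are vectors $\xi_v$, $v\in X$, such that all tests in $\cT(\sM)$ are passed, then $\sM$ is representable.
\item[(b)] If $\sM$ is representable and $U$ is a nonempty open subset of $W$, then there are $\xi_v\in U$, $v\in X$, such that all tests in $\cT(\sM)$ are passed strictly.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), the first kind of test places every $\xi_v$ in $W$. The second makes the non-bases dependent, and the third makes every basis span $W$. Hence the $\xi_v$ represent $\sM$.

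For (b), take a representation $(p_v)$ and a linear functional $\psi$ that vanishes at no $p_v$. Rescale so that $\psi(p_v)=1$. The linear maps $\Gamma:\R^3\to W$ with $\Gamma p_v\in U$ for all $v$ form an open set. It is nonempty, since it contains $p\mapsto\psi(p)\xi$ for $\xi\in U$. For $u\ne v$ in $X$ and $f\ne f'$ in $F$, each of
\[
\det\Gamma,\quad\det(\Gamma p_v,\xi_f,\xi_{f'}),\quad\det(\Gamma p_u,\Gamma p_v,\xi_f)
\]
is a nonzero polynomial in $\Gamma$. Choose $\Gamma$ in the open set such that none of them vanishes, and put $\xi_v=\Gamma p_v$. Tests of the first and third kind are passed strictly by Cramer's rule. Those of the second kind are passed strictly because any two of the $\xi_v$ are independent.
\end{proof}

\section{Applications}\label{sec:applications}

In this section, we will use Lemmas~\ref{lem:signals} and~\ref{lem:tests} to prove hardness for three classes of time-invariant networks. We will then characterize output controllability for smoothly time-varying systems.

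\subsection{Directed networks}

With one leader $r$ and one target $o$, condition \eqref{eq:kalman} says that the signal $x_o$ of $(A,e_r)$ is nonzero. By Lemma~\ref{lem:signals}(b), a vertex with zero signal enforces a test on its in-neighbors. We will connect many such vertices to $o$, with delays so different that their signals cannot cancel each other.

\begin{theorem}\label{thm:directed}
Deciding strong structural output controllability is $\AR$-complete. Moreover, the following holds for acyclic graphs $G$ with one leader and the class $Q(G)$.
\begin{enumerate}
\item[(a)] Deciding target controllability is $\AR$-complete, even with one target.
\item[(b)] For every fixed $\varepsilon\in(0,\frac12]$, it is $\ER$-hard to distinguish $\gamma\le4$ from $\gamma\ge n-n^\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given $\sM$, number the tests in $\cT(\sM)$ from $1$ to $q$. Let $H$ have the vertices $r$, $\theta_1,\dots,\theta_q$ and those in $F\cup X$. Its edges are $r\to f_1\to f_2\to f_3$, an edge from each of $r,f_1,f_2$ to each $v\in X$, and an edge from each member of test $j$ to $\theta_j$. Let $\nu$ be the number of vertices of $H$. Add a path
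\[
w_{q\nu}\to\dots\to w_2\to w_1=o
\]
and the edges $\theta_j\to w_{j\nu}$. Let $n_0$ be the number of vertices so far. Finally, add a \emph{tail} $o\to o_1\to\dots\to o_k$ with $k=n_0^{\lceil1/\varepsilon\rceil}$. The resulting graph $G$ is acyclic and is constructed in polynomial time. It satisfies $k=n-n_0\ge n-n^\varepsilon$. The leader is $r$ and the target is $o$.

Suppose that $x_o=0$ for some $A\in Q(G)$ and $b=e_r$. Solving \eqref{eq:vertex} along the added path gives
\[
x_o=\sum_{j=1}^q\frac{c_j\,x_{\theta_j}}{\prod_{i=1}^{j\nu}(s-A_{w_iw_i})}
\]
with nonzero constants $c_j$. No edge enters $H$, so Lemma~\ref{lem:signals}(a) applies to $H$ alone. Thus a nonzero $x_{\theta_j}$ has order between $1$ and $\nu$, and the corresponding summand has order between $j\nu+1$ and $(j+1)\nu$. These ranges are disjoint, hence all $x_{\theta_j}$ vanish. By Lemma~\ref{lem:signals}(b), the signals pass all tests. The signals on $F$ are independent by Lemma~\ref{lem:signals}(c). Therefore $\sM$ is representable by Lemma~\ref{lem:tests}(a).

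Consequently, if $\sM$ is not representable, then $x_o\ne0$ for all $A\in Q(G)$. The signals on the tail are then independent, so $\gamma\ge k\ge n-n^\varepsilon$.

Conversely, suppose that $\sM$ is representable. Apply Lemma~\ref{lem:tests}(b) with $\xi_{f_i}=s^{-i-1}$ and $U=W$. Give $A$ a zero diagonal and unit weights on $r\to f_1\to f_2\to f_3$. Then $x_r=s^{-1}$ and $x_{f_i}=\xi_{f_i}$. For $v\in X$, we have $\xi_v=\sum_i\alpha_i\xi_{f_i}$ with all $\alpha_i\ne0$. Put $\alpha_1,\alpha_2,\alpha_3$ on the edges from $r,f_1,f_2$ to $v$, so that $x_v=\xi_v$. On the edges into $\theta_j$, put the nonzero coefficients of the linear relation among the members of test $j$. Give the remaining edges weight one. Then all $x_{\theta_j}$ vanish, as do all signals outside $H$. Hence $x_o=0$ and $\kappa(A,e_r)=4$. The result follows from Theorem~\ref{thm:matroid}.
\end{proof}

The matrix constructed in the last step has zero diagonal. Hence $\AR$-completeness also holds for pattern matrices without $?$ entries. Since only one scalar transfer function is involved, we also obtain hardness of several other properties.

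\begin{corollary}\label{cor:other}
For time-invariant structured systems, each of the following is $\AR$-hard to decide:
\begin{enumerate}
\item[(a)] whether all systems in the class are left invertible, or all are right invertible, even with one input and one output;
\item[(b)] whether the fault detection and isolation problem of \cite{fdi} is solvable for all systems in the class, even with one fault and one output;
\item[(c)] whether $\det(sE-A)\not\equiv0$ for all $E\in\cP(\cE)$ and $A\in\cP(\cA)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $(\cA,\cB,\cC,0)$ describe a network from Theorem~\ref{thm:directed}(a). A scalar transfer function is invertible if and only if it is nonzero, which proves (a). By \cite[Theorem~2]{fdi}, the problem in (b) with a single fault direction $B$ is solvable if and only if $CA^jB\ne0$ for some $j$. For (c), note that for $\Delta\in\cP(\cI)$,
\begin{multline*}
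\det\left(s\bbm\Delta&0\\0&0\ebm-\bbm A&B\\C&0\ebm\right)\\
=-\det(s\Delta-A)\,C(sI-\Delta^{-1}A)^{-1}\Delta^{-1}B,
\end{multline*}
where $\Delta^{-1}A$ and $\Delta^{-1}B$ range over $\cP(\cA)$ and $\cP(\cB)$.
\end{proof}

Part (c) should be compared with \cite[Lemma~1]{shali}. That lemma gives a polynomial-time test for whether every pencil in a class has full rank at \emph{all} nonzero $s$. Asking for full rank at \emph{some} $s$ is $\AR$-hard.

\begin{remark}\label{rem:rational}
In the proof of Theorem~\ref{thm:directed}, suppose that $A$ has rational entries and $x_o=0$. The tests $(v,F)$ then give rational coordinates for all $x_v$, so $\sM$ is representable over $\mathbb{Q}$. The nine-point configuration of Perles is representable over $\R$ but not over $\mathbb{Q}$ \cite{ziegler}. Hence there is a network with one leader and one target that is output controllable for all rational matrices in $Q(G)$, but not for all real ones.
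\end{remark}

\subsection{Undirected networks}

In an undirected graph, the path that collects the signals $x_{\theta_j}$ would feed back into $H$, and the bound on their orders would be lost. We will use a different mechanism. A failed test will force the controllable subspace to be large. By Lemma~\ref{lem:signals}(d), the dimension of that subspace is the number of poles of a single signal, which we compare with the signal of a short path.

\begin{lemma}\label{lem:krylov}
Given $\sM$, one can construct in polynomial time an undirected graph $K$ with a vertex $r$ such that the following holds. If $\sM$ is representable, then $\kappa(A,e_r)=4$ for some $A\in Q_s(K)$. Otherwise, $\kappa(A,e_r)\ge5$ for all $A\in Q_s(K)$.
\end{lemma}
\begin{proof}
Start with the tree formed by the path $r,f_1,f_2,f_3$ and a path $r,v,v',v''$ for each $v\in X$. We call the components left after deleting $r$ its \emph{legs}. For test $j$ of $\cT(\sM)$, add a vertex $\theta_j$ adjacent to the members of the test, and attach to $\theta_j$ a path of four new vertices. This defines $K$.

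Suppose that $\kappa(A,e_r)\le4$. If $x_{\theta_j}\ne0$, then $\theta_j$ and its path carry five independent signals by Lemma~\ref{lem:signals}(c), contradicting Lemma~\ref{lem:signals}(a). Hence all $x_{\theta_j}$ vanish, and the signals pass all tests. Lemma~\ref{lem:signals}(c) now applies to the path $r,f_1,f_2,f_3$, so the signals on $F$ are independent. By Lemma~\ref{lem:tests}(a), $\sM$ is representable.

Conversely, suppose that $\sM$ is representable. Let $J$ be the adjacency matrix of the path on three vertices. Its characteristic polynomial is $\chi=s^3-2s$. The signals $\xi_{f_1},\xi_{f_2},\xi_{f_3}$ of $(J,e_1)$ form a basis of
\[
W=\{g/\chi : g\in\R[s],\ \deg g\le2\}.
\]
Let $U\subset W$ consist of the functions with three positive residues, and take $\xi_v\in U$ as in Lemma~\ref{lem:tests}(b). By Lemma~\ref{lem:signals}(d),
\[
\xi_v=c_v\,e_1^\top(sI-J_v)^{-1}e_1,
\]
where $c_v>0$ and $J_v$ is a symmetric matrix on the three-vertex path with characteristic polynomial $\chi$.

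Put $J$ and the $J_v$ on the legs, weight $1$ on $rf_1$, weight $c_v$ on $rv$, and $A_{rr}=0$. Consider first the signals of the tree alone, with $b=e_r$. On the leg of $v$ they are $c_vx_r(sI-J_v)^{-1}e_1$, and on $F$ they are $x_r(sI-J)^{-1}e_1$. Thus $x_a=x_r\xi_a$ for all $a\in F\cup X$, and all signals on the legs lie in $x_rW$.

On the edges between $\theta_j$ and the members of test $j$, put the nonzero coefficients of their linear relation. Complete $A$ arbitrarily within $Q_s(K)$. The signals of the tree, extended by zero, solve all vertex equations of $K$, so they are the signals of $(A,e_r)$. Their span is $x_r(\R+W)$, which has dimension four.
\end{proof}

\begin{theorem}\label{thm:undirected}
The following holds for connected undirected graphs $G$ with one leader and the class $Q_s(G)$.
\begin{enumerate}
\item[(a)] Deciding target controllability is $\AR$-complete, even with one target.
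\item[(b)] For every fixed $\varepsilon\in(0,\frac12]$, it is $\ER$-hard to distinguish $\gamma\le5$ from $\gamma\ge n-n^\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $K$ from Lemma~\ref{lem:krylov} and a disjoint path $K'$ on four vertices with end vertex $r'$. Add a leader $\ell$ and a target $o$, each adjacent to both $r$ and $r'$. Attach to $o$ an undirected tail whose length is chosen as in the proof of Theorem~\ref{thm:directed}. This defines $G$.

Let $A\in Q_s(G)$ have principal submatrices $A_K$ and $A_{K'}$. Let $\varphi$ be the signal of $(A_K,e_r)$ at $r$, and $\tilde\varphi$ that of $(A_{K'},e_{r'})$ at $r'$.

Suppose that the signal $x_o$ of $(A,e_\ell)$ is zero. Then the tail has zero signals, and the vertex equations on $K$ and $K'$ give $x_r=A_{r\ell}x_\ell\varphi$ and $x_{r'}=A_{r'\ell}x_\ell\tilde\varphi$. Since $x_\ell\ne0$, the equation at $o$ becomes
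\begin{equation}\label{eq:compare}
A_{or}A_{r\ell}\,\varphi+A_{or'}A_{r'\ell}\,\tilde\varphi=0 .
\end{equation}
Hence $\varphi$ has at most four poles. By Lemma~\ref{lem:signals}(d), we get $\kappa(A_K,e_r)\le4$, so $\sM$ is representable. Consequently, if $\sM$ is not representable, then $x_o\ne0$ for all $A$, and the tail gives $\gamma\ge n-n^\varepsilon$.

Conversely, suppose that $\sM$ is representable, and choose $A_K$ with $\kappa(A_K,e_r)=4$. By Lemma~\ref{lem:signals}(d), we can choose $A_{K'}$ such that $\tilde\varphi=\varphi$. Put $A_{r\ell}=A_{r'\ell}=A_{or}=1$ and $A_{or'}=-1$, so that \eqref{eq:compare} holds. Complete $A$ arbitrarily within $Q_s(G)$. The signals of the graph without $o$ and its tail, extended by zero, solve all vertex equations of $G$. Thus $x_o=0$. Moreover, all signals lie in the span of $x_\ell$ and the four functions $x_\ell/(s-\lambda_i)$, where $\lambda_i$ are the poles of $\varphi$. Hence $\gamma\le5$.
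\end{proof}

\subsection{Laplacian networks and large target sets}

With positive weights, a single target is controllable as soon as it is connected to a leader. We will show that hardness returns when almost all vertices are targets. In this subsection the number of leaders is unrestricted, and we use the dual form of \eqref{eq:kalman}. Namely, $(A,B,C,0)$ is not output controllable if and only if there is a nonzero $b$, supported in $V_T$, such that the signals of $(A^\top,b)$ vanish on $V_L$.

Let $H$ be an undirected graph with unweighted Laplacian $L_H$. Let $N$ be a set of its vertices and $\cT$ a list of tests on its vertices. We call $(A_H,b)$ \emph{admissible} if $A_H\in Q(H)$, the vector $b$ is nonzero and vanishes on $N$, and the signals pass all tests in $\cT$.

\begin{lemma}\label{lem:double}
Given $H$, $N$ and $\cT$, one can construct in polynomial time an undirected network $(G;V_L;V_T)$ with $|V\setminus V_T|=|N|$ and the following properties.
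\begin{enumerate}
\item[(a)] If it is not target controllable over $Q(G)$, then an admissible pair exists.
\item[(b)] If $(-L_H-\Delta,b)$ is admissible for some positive definite diagonal $\Delta$, then the network is not target controllable over $Q_\ell(G)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take two copies $H^+$ and $H^-$ of $H$. For each vertex $a$ of $H$, add a leader $\ell_a$ adjacent to its copies $a^+$ and $a^-$. For each test $(h,S)$ and each sign $\sigma$, add a \emph{test leader} adjacent to $h^\sigma$ and to both copies of every $a\in S$. All vertices are targets, except $a^+$ for $a\in N$.

For (a), let $A\in Q(G)$ and let $b\ne0$ be supported in $V_T$, such that the signals of $(A^\top,b)$ vanish on $V_L$. Note that $A^\top\in Q(G)$. By Lemma~\ref{lem:signals}(b) at $\ell_a$, the signal $x_{a^-}$ is a multiple of $x_{a^+}$. The same lemma at the test leaders then shows that the signals on $H^+$ pass all tests. Since the leaders have zero signals, these are the signals of the restrictions of $A^\top$ and $b$ to $H^+$. The restriction of $b$ is nonzero, since otherwise all signals of $G$ would vanish. The restrictions therefore form an admissible pair.

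For (b), let $\xi_a$ be the signals of the admissible pair. For each test $(h,S)$, write $\xi_h+\sum_{a\in S}c_a\xi_a=0$ and choose $\beta>\max_a|c_a|$. At its test leader with sign $\sigma$, give the edges to $h^\sigma$, $a^\sigma$ and $a^{-\sigma}$ the positive weights
\[
\delta,\qquad\delta(\beta+c_a),\qquad\delta\beta,
\]
respectively. By symmetry, $a^+$ and $a^-$ receive the same total weight $\rho_a$ from all test leaders. For small $\delta>0$ we have $\rho_a<\Delta_{aa}$ for all $a$. Give both edges at $\ell_a$ the weight $\Delta_{aa}-\rho_a$, and give the edges of $H^\pm$ weight one.

The resulting $A\in Q_\ell(G)$ has the principal submatrix $-L_H-\Delta$ on each copy of $H$. Let $\hat b$ equal $\pm b$ on $H^\pm$ and zero on $V_L$. It is nonzero and supported in $V_T$. The functions $\pm\xi_a$ on $H^\pm$ and zero on $V_L$ solve all vertex equations of $(A,\hat b)$. As $A=A^\top$, this proves (b).
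\end{proof}

\begin{theorem}\label{thm:laplacian}
For each undirected graph $G$, let $\cQ(G)$ be a class with $Q_\ell(G)\subset\cQ(G)\subset Q(G)$. With an unrestricted number of leaders, the following holds over $\cQ(G)$.
\begin{enumerate}
\item[(a)] Deciding target controllability is coNP-hard if $|V\setminus V_T|=1$.
\item[(b)] It is $\AR$-hard if $|V\setminus V_T|=2$, and thus $\AR$-complete for $Q_\ell(G)$, $Q_s(G)$ and $Q(G)$.
\item[(c)] Deciding whether $\gamma\ge n-2$ is $\AR$-hard.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), we use the NP-complete set splitting problem \cite{gj}. It asks whether a finite set $Y$ can be colored with two colors such that each of a given family of nonempty subsets contains both colors. Let $H$ consist of an edge $f_1f_2$ and the isolated vertices $Y$, and let $N=\{f_2\}$. The tests are $(v,\{f_1,f_2\})$ for $v\in Y$, and $(f_2,S)$ for each given subset $S$.

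Consider an admissible pair. By Lemma~\ref{lem:signals}(c), we have $\ord x_{f_2}=\ord x_{f_1}+1$. If both signals were zero, the tests would make all signals zero. Hence $x_{f_2}$ is nonzero and has order at least two. For $v\in Y$, we have $x_v=b_v/(s-\lambda_v)$, where $\lambda_v$ is the diagonal entry at $v$. If $b_v\ne0$, then the test of $v$ shows that $\lambda_v$ is an eigenvalue of the $2\times2$ block on $\{f_1,f_2\}$. Color $v$ according to this eigenvalue, and arbitrarily if $b_v=0$. A monochromatic $S$ would make $x_{f_2}$ a multiple of a single function $1/(s-\lambda)$, which is impossible.

Conversely, suppose that a valid coloring is given. Let $\Delta$ equal $1$ at $f_1$ and $f_2$, and $1$ or $3$ at $v\in Y$ according to its color. Let $b_{f_2}=0$ and let all other entries of $b$ be $1$. Then the signals of $(-L_H-\Delta,b)$ on $\{f_1,f_2\}$, and those on each $S$, have the same span as $1/(s+1)$ and $1/(s+3)$. Hence all tests are passed, and (a) follows from Lemma~\ref{lem:double}.

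For (b), let $H$ consist of the disjoint paths $f_1,f_2,f_3$ and $v,v',v''$ for $v\in X$. Let $N=\{f_2,f_3\}$ and $\cT=\cT(\sM)$. For an admissible pair, the signals on $F$ are all zero or independent, by Lemma~\ref{lem:signals}(c). In the former case, the tests give $x_v=0$ for all $v\in X$. Lemma~\ref{lem:signals}(b) then gives $x_{v'}=0$ and $x_{v''}=0$, contradicting $b\ne0$. So they are independent, and $\sM$ is representable.

Conversely, let $\sM$ be representable and take $\Delta=I$. All paths of $H$ then carry the same symmetric block $J$. Apply Lemma~\ref{lem:tests}(b) with the signals of $(J,e_1)$ as $\xi_{f_1},\xi_{f_2},\xi_{f_3}$. Let $\alpha_v\in\R^3$ be the coordinate vector of $\xi_v$ in this basis. Let $b$ equal $e_1$ on $F$ and $\alpha_v$ on the path of $v$. Since $J$ is symmetric,
\[
x_v=e_1^\top(sI-J)^{-1}\alpha_v=\alpha_v^\top(sI-J)^{-1}e_1=\xi_v .
\]
The pair is thus admissible, and (b) follows from Lemma~\ref{lem:double}.

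For (c), use the network from (b), and let $Z$ be the orthogonal complement of the controllable subspace of $(A,B)$. If $\dim Z\ge3$ for some $A\in\cQ(G)$, then $Z$ contains a nonzero vector that vanishes at the two non-targets. Target controllability then fails, so $\sM$ is representable. Conversely, if $\sM$ is representable, then the pair $(A,\hat b)$ constructed in Lemma~\ref{lem:double}(b) has three independent signals. Since $\hat b\in Z$ and $Z$ is invariant under $A^\top=A$, we get $\dim Z\ge\kappa(A,\hat b)\ge3$.
\end{proof}

\begin{remark}
Over $Q(G)$, the case $V_T=V$ is decided in polynomial time by zero forcing \cite{mzc}. By part (a), omitting a single target already makes the problem coNP-hard. Theorem~\ref{thm:laplacian} also covers the distance-information preserving matrices of \cite{vw}, since that class lies between $Q_\ell(G)$ and $Q(G)$.
\end{remark}

\subsection{Time-varying systems}

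The condition of \cite[Theorem~6]{shali} requires the pattern matrix
\begin{equation}\label{eq:shali}
\bbm\cD&\cC\cB&\cC\cA\cB&\cdots&\cC\cA^{n-1}\cB\ebm
\end{equation}
to have full row rank. Here the product of pattern matrices is defined so that its class contains all products of members of the classes of its factors. This condition ignores two things: dependencies among the entries of a product, and the fact that the same $A$ and $B$ occur repeatedly. We will see that the first can be accounted for exactly in polynomial time, and that this solves the time-varying problem.

We call a set $R$ of rows of a pattern matrix $\cM$ \emph{balanced} if no column, restricted to $R$, consists of one $*$ and otherwise zeros. The support of a left null vector of any $M\in\cP(\cM)$ is balanced. Conversely, if $R$ is balanced, then we can choose $M\in\cP(\cM)$, column by column, such that its rows in $R$ sum to zero. Hence $\cM$ has full row rank if and only if no nonempty set of rows is balanced. Unions of balanced sets are balanced. The largest one is found in polynomial time by repeatedly deleting a row that holds the lone $*$ of such a column. This is the coloring rule of \cite{jia}.

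In analogy with the discrete-time construction in \cite[Theorem~III.5]{reissig}, define
\[
\cL(\cA)=\bbm
\cD&\cC& & & & & & \\
 &\cI&\cB&\cA& & & & \\
 & & &\cI&\cB&\ddots& & \\
 & & & & &\ddots&\cA& \\
 & & & & & &\cI&\cB\ebm .
\]
It has $n$ block rows below the first. Each contains $\bbm\cI&\cB&\cA\ebm$, except that the last has no $\cA$.

\begin{proposition}\label{prop:lift}
The pattern matrix $\cL(\cA)$ has full row rank if and only if
\begin{equation}\label{eq:independent}
\bbm D&CB_0&CA_1B_1&\cdots&CA_1\cdots A_{n-1}B_{n-1}\ebm
\end{equation}
has full row rank for all $A_k\in\cP(\cA)$, $B_k\in\cP(\cB)$, $C\in\cP(\cC)$ and $D\in\cP(\cD)$. This condition implies strong structural output controllability, and it holds whenever \eqref{eq:shali} has full row rank.
\end{proposition}
\begin{proof}
After scaling columns, a member of $\cP(\cL(\cA))$ has $-I$ in place of each $\cI$. Its left null vectors are then the vectors $(\eta,z_0,\dots,z_{n-1})$ with $z_k^\top=\eta^\top CA_1\cdots A_k$, where $\eta$ is a left null vector of \eqref{eq:independent}. This proves the equivalence. The matrices \eqref{eq:independent} include those in \eqref{eq:kalman} and belong to the class of \eqref{eq:shali}, which proves the rest.
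\end{proof}

The improvement is strict. Take $\cA=0$, $\cD=0$ and, as in \cite[Example~2]{fdi},
\[
\cC=\bbm *&*\\ *&0\ebm,\quad\cB=\bbm *&*\\0&*\ebm,\quad\cC\cB=\bbm *&?\\ *&*\ebm.
\]
Then \eqref{eq:shali} does not have full row rank, although every product $CB$ is invertible.

Now fix $T>0$. A \emph{smooth realization} of $(\cA,\cB,\cC,\cD)$ is a system
\[
\dot x=A(t)x+B(t)u,\qquad y=C(t)x+D(t)u
\]
whose coefficients are $C^\infty$ on $[0,T]$ and belong to the respective pattern classes for every $t\in[0,T]$. It is \emph{output controllable on $[0,T]$} if, from every $x(0)$, every value of $y(T)$ is attained by some continuous input. Let $\hat\cA$ be obtained from $\cA$ by replacing all diagonal entries by $?$.

\begin{theorem}\label{thm:ltv}
All smooth realizations of $(\cA,\cB,\cC,\cD)$ are output controllable on $[0,T]$ if and only if $\cL(\hat\cA)$ has full row rank. This can be verified in polynomial time. If the condition fails, then there is a counterexample with real analytic coefficients.
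\end{theorem}
\begin{proof}
We regard all coefficients as functions of $\tau=T-t$, and a prime denotes $d/d\tau$. By variation of constants, output controllability fails if and only if there is $\eta\ne0$ such that the solution of
\begin{equation}\label{eq:adjoint}
z'=A^\top z,\qquad z(0)=C(0)^\top\eta
\end{equation}
satisfies
\begin{equation}\label{eq:silent}
B^\top z=0\ \text{ on }[0,T],\qquad D(0)^\top\eta=0.
\end{equation}
Indeed, from zero initial state, $\eta^\top$ times the final output equals $\int_0^Tz^\top Bu\,d\tau+\eta^\top D(0)u(0)$. This vanishes for all continuous $u$ exactly when \eqref{eq:silent} holds.

A set of rows of $\cL(\hat\cA)$ is a tuple $(R,S_0,\dots,S_{n-1})$ with $R\subset\{1,\dots,p\}$ and $S_k\subset\{1,\dots,n\}$. It is balanced if and only if
\begin{enumerate}
\item[(i)] $(R,S_0)$ is balanced for $\left[\begin{smallmatrix}\cD&\cC\\0&\cI\end{smallmatrix}\right]$;
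\item[(ii)] each $S_k$ is balanced for $\cB$;
\item[(iii)] each $(S_k,S_{k+1})$ is balanced for $\left[\begin{smallmatrix}\hat\cA\\ \cI\end{smallmatrix}\right]$.
\end{enumerate}
In (iii), column $j$ imposes no restriction if $j\in S_k$, because $\hat\cA_{jj}={?}$.

Suppose that \eqref{eq:adjoint} and \eqref{eq:silent} hold with $\eta\ne0$. Let $\omega_i$ be the order of vanishing of $z_i$ at $\tau=0$, with $\omega_i=\infty$ if all derivatives vanish. Let $R$ be the support of $\eta$ and let $S_k=\{i:\omega_i\le k\}$. The relations at $\tau=0$ give (i). If (ii) failed in column $j$, then exactly one term of $\sum_iB_{ij}z_i=0$ would vanish to order at most $k$, which is impossible. For (iii), let $j\notin S_k$. Then $z_j'$ vanishes to order $\omega_j-1$, which is at most $k$ exactly when $j\in S_{k+1}$. The same argument thus applies to $\sum_iA_{ij}z_i-z_j'=0$. We have found a nonempty balanced set, so $\cL(\hat\cA)$ does not have full row rank.

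Conversely, suppose that $(R,S_0,\dots,S_{n-1})$ is nonempty and balanced. Then $R\ne\emptyset$, since otherwise (i) and (iii) would make all $S_k$ empty. We construct a counterexample in three steps.

First, we extend the $S_k$ to an infinite increasing sequence. Replace $S_k$ by $S_0\cup\dots\cup S_k$. This preserves (i) and (ii). The new pair in (iii) is a union of old pairs, together with the rows $j\in S_0$ of $\cI$. Such a row affects only column $j$, which imposes no restriction. Hence (iii) is preserved too.

There is now a $g\le n-1$ such that $(S_g,S_g)$ satisfies (iii). If $S_0=\emptyset$, take $g=0$. If $S_g=S_{g+1}$ for some $g$, take this $g$. Otherwise $S_{n-1}=\{1,\dots,n\}$, and $g=n-1$ works. Redefine $S_k=S_g$ for all $k>g$. Then (ii) and (iii) hold for all $k\ge0$. Put
\[
\omega_i=\min\{k:i\in S_k\},\qquad z_i(\tau)=\tau^{\omega_i},
\]
with $\omega_i=\infty$ and $z_i=0$ if $i\notin S_g$.

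Second, we choose coefficients in the classes of $\hat\cA$, $\cB$, $\cC$ and $\cD$. Let $\eta$ be the indicator vector of $R$. By (i) and a scaling of columns, there are constant $C$ and $D$ with $C^\top\eta=z(0)$ and $D^\top\eta=0$.

For $A$ and $B$ we use the following rule. Consider finitely many terms $\tau^{\mu_i}$, each labeled $*$ or $?$. Assume that the least exponent $\mu$ is attained by a term labeled $?$, or at least twice. Pick a term $i_0$ that attains it, labeled $?$ if possible. Give this term the coefficient $-\sum_{i\ne i_0}\tau^{\mu_i-\mu}$, and give all others the coefficient $1$. Then the weighted sum is zero, the coefficients are polynomials, and those labeled $*$ have no zero with $\tau\ge0$.

For column $j$ of $\cB$ or $\hat\cA$, the terms are the nonzero $z_i$ whose symbol in that column is not $0$, labeled by that symbol. Entries with a nonzero symbol and $z_i=0$ are set to $1$, and nothing more is needed if there are no terms. We distinguish three cases.
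\begin{enumerate}
\item For a column of $\cB$, the assumption of the rule is (ii) with $k=\mu$. We obtain $\sum_iB_{ij}z_i=0$.
\item For a column of $\hat\cA$ with $\omega_j\in\{0,\infty\}$, we have $z_j'=0$. If $\omega_j=0$, then the diagonal term, labeled $?$, attains $\mu=0$. If $\omega_j=\infty$, then the assumption is (iii) with $k=\mu$. We obtain $\sum_iA_{ij}z_i=0=z_j'$.
\item For a column of $\hat\cA$ with $0<\omega_j<\infty$, add an extra term $\tau^{\omega_j-1}$ labeled $*$. The terms attaining $\mu$ correspond exactly to the nonzero symbols of column $j$ in the rows $(S_\mu,S_{\mu+1})$. So the assumption is again (iii), and $i_0$ can be chosen different from the extra term. Multiplying all coefficients by $-\omega_j$ gives $\sum_iA_{ij}z_i=z_j'$.
\end{enumerate}
Thus \eqref{eq:adjoint} and \eqref{eq:silent} hold.

Third, we correct the diagonal by an exponential scaling, as in \cite{reissig}. Let $d_j=1$ if $\cA_{jj}=*$ and $d_j=0$ otherwise. Put $\phi_j(\tau)=\int_0^\tau(d_j-A_{jj}(\varsigma))\,d\varsigma$. Replace $z_j$ by $e^{\phi_j}z_j$, $B_{ij}$ by $e^{-\phi_i}B_{ij}$, $A_{ij}$ by $e^{\phi_j-\phi_i}A_{ij}$ for $i\ne j$, and $A_{jj}$ by $d_j$. Then \eqref{eq:adjoint} and \eqref{eq:silent} still hold. We have obtained an analytic realization of $(\cA,\cB,\cC,\cD)$ that is not output controllable.
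\end{proof}

For the class $Q(G)$ we have $\hat\cA=\cA$. The sufficient condition of Proposition~\ref{prop:lift} therefore recognizes exactly those networks that remain target controllable when $A$ varies smoothly in $Q(G)$. This is a stronger property than target controllability for constant weights, as the next example shows.

\begin{example}
Let $G$ consist of the paths $1\to2\to7$, $1\to3\to7$ and $1\to4\to5\to6\to7$, with leader $1$ and target $7$. For constant $A\in Q(G)$, the function $(s-A_{77})x_7/x_1$ equals
\[
\frac{c_1}{s-A_{22}}+\frac{c_2}{s-A_{33}}+\frac{c_3}{\prod_{i=4}^6(s-A_{ii})}
\]
with $c_3\ne0$. The last term has three poles, counted with multiplicity, so the other two cannot cancel it. Hence the network is target controllable over $Q(G)$. On the other hand, take $R=\{1\}$, $S_0=\{7\}$, $S_1=\{2,3,6,7\}$, $S_2=S_1\cup\{5\}$ and $S_k=\{2,\dots,7\}$ for $k\ge3$. These sets satisfy (i)--(iii), so output controllability is lost for some analytic time-varying weights.
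\end{example}

\section{Conclusion}\label{sec:conclusion}

In this paper, we showed that strong structural output controllability of time-invariant systems is $\AR$-complete. With weights of either sign, this holds for one leader and one target, on acyclic graphs and on undirected graphs with symmetric weights. For Laplacian networks it holds with many leaders and only two non-targets. Consequently, there is no polynomial-time test unless $\mathrm{P}=\mathrm{NP}$. Furthermore, the property cannot always be certified by a short, efficiently checkable object such as a forcing sequence, unless $\mathrm{NP}=\mathrm{coNP}$. Nor can its failure, unless $\mathrm{NP}=\ER$. For smoothly time-varying coefficients, in contrast, it is equivalent to full row rank of a single pattern matrix.

Several questions remain. We did not treat Laplacian networks with a bounded number of leaders, and we did not decide whether the case of one non-target belongs to coNP. Finally, Theorem~\ref{thm:ltv} assumes that the coefficients are smooth and that the $*$ entries never vanish. It would be of interest to characterize output controllability for the locally integrable coefficients considered in \cite{reissig}.

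\begin{thebibliography}{99}

\bibitem{lin}
C.-T. Lin, ``Structural controllability,'' \emph{IEEE Trans. Automat. Control}, vol.~19, no.~3, pp.~201--208, 1974.

\bibitem{mayeda}
H.~Mayeda and T.~Yamada, ``Strong structural controllability,'' \emph{SIAM J. Control Optim.}, vol.~17, no.~1, pp.~123--138, 1979.

\bibitem{jia}
J.~Jia, H.~J. van Waarde, H.~L. Trentelman, and M.~K. Camlibel, ``A unifying framework for strong structural controllability,'' \emph{IEEE Trans. Automat. Control}, vol.~66, no.~1, pp.~391--398, 2021.

\bibitem{shali}
B.~M. Shali, H.~J. van Waarde, M.~K. Camlibel, and H.~L. Trentelman, ``Properties of pattern matrices with applications to structured systems,'' arXiv:2011.12158, 2020.

\bibitem{mzc}
N.~Monshizadeh, S.~Zhang, and M.~K. Camlibel, ``Zero forcing sets and controllability of dynamical systems defined on graphs,'' \emph{IEEE Trans. Automat. Control}, vol.~59, no.~9, pp.~2562--2567, 2014.

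\bibitem{mct}
N.~Monshizadeh, M.~K. Camlibel, and H.~L. Trentelman, ``Strong targeted controllability of dynamical networks,'' in \emph{Proc. IEEE Conf. Decision and Control}, pp.~4782--4787, 2015.

\bibitem{vw}
H.~J. van Waarde, M.~K. Camlibel, and H.~L. Trentelman, ``A distance-based approach to strong target control of dynamical networks,'' \emph{IEEE Trans. Automat. Control}, vol.~62, no.~12, pp.~6266--6277, 2017.

\bibitem{zhang}
S.~Zhang, M.~Cao, and M.~K. Camlibel, ``Upper and lower bounds for controllable subspaces of networks of diffusively coupled agents,'' \emph{IEEE Trans. Automat. Control}, vol.~59, no.~3, pp.~745--750, 2014.

\bibitem{yae}
A.~Y. Yaz{\i}c{\i}o\u{g}lu, W.~Abbas, and M.~Egerstedt, ``Graph distances and controllability of networks,'' \emph{IEEE Trans. Automat. Control}, vol.~61, no.~12, pp.~4125--4130, 2016.

\bibitem{ysak}
Y.~Yaz{\i}c{\i}o\u{g}lu, M.~Shabbir, W.~Abbas, and X.~Koutsoukos, ``Strong structural controllability of networks: Comparison of bounds using distances and zero forcing,'' \emph{Automatica}, vol.~146, art.~110562, 2022.

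\bibitem{fdi}
J.~Jia, H.~L. Trentelman, and M.~K. Camlibel, ``Fault detection and isolation for linear structured systems,'' arXiv:2003.01502, 2020.

\bibitem{chapman}
A.~Chapman and M.~Mesbahi, ``On strong structural controllability of networked systems: A constrained matching approach,'' in \emph{Proc. American Control Conf.}, pp.~6126--6131, 2013.

\bibitem{trefois}
M.~Trefois and J.-C. Delvenne, ``Zero forcing number, constrained matchings and strong structural controllability,'' \emph{Linear Algebra Appl.}, vol.~484, pp.~199--218, 2015.

\bibitem{mnev}
N.~E. Mn\"ev, ``The universality theorems on the classification problem of configuration varieties and convex polytopes varieties,'' in \emph{Topology and Geometry: Rohlin Seminar}, Lecture Notes in Math., vol.~1346, pp.~527--543, Springer, 1988.

\bibitem{shor}
P.~W. Shor, ``Stretchability of pseudolines is NP-hard,'' in \emph{Applied Geometry and Discrete Mathematics}, DIMACS Series, vol.~4, pp.~531--554, AMS, 1991.

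\bibitem{kim}
E.~J. Kim, A.~de Mesmay, and T.~Miltzow, ``Representing matroids over the reals is $\ER$-complete,'' \emph{Discrete Math. Theor. Comput. Sci.}, vol.~26, no.~2, art.~10, 2024.

\bibitem{berman}
A.~Berman, S.~Friedland, L.~Hogben, U.~G. Rothblum, and B.~Shader, ``Minimum rank of matrices described by a graph or pattern over the rational, real and complex numbers,'' \emph{Electron. J. Combin.}, vol.~15, R25, 2008.

\bibitem{bk}
A.~Bhangale and S.~Kopparty, ``The complexity of computing the minimum rank of a sign pattern matrix,'' arXiv:1503.04486, 2015.

\bibitem{reissig}
G.~Reissig, C.~Hartung, and F.~Svaricek, ``Strong structural controllability and observability of linear time-varying systems,'' \emph{IEEE Trans. Automat. Control}, vol.~59, no.~11, pp.~3087--3092, 2014.

\bibitem{scm}
M.~Schaefer, J.~Cardinal, and T.~Miltzow, ``The existential theory of the reals as a complexity class: A compendium,'' arXiv:2407.18006, 2024.

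\bibitem{deboor}
C.~de Boor and G.~H. Golub, ``The numerically stable reconstruction of a Jacobi matrix from spectral data,'' \emph{Linear Algebra Appl.}, vol.~21, no.~3, pp.~245--260, 1978.

\bibitem{ziegler}
G.~M. Ziegler, ``Nonrational configurations, polytopes, and surfaces,'' \emph{Math. Intelligencer}, vol.~30, no.~3, pp.~36--42, 2008.

\bibitem{gj}
M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}. Freeman, 1979.

\end{thebibliography}
\end{document}
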